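# SuMP: The Power of Adaption on Convex Sets via Structured Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce **Su**m, **M**erge, and **P**rune (SuMP), an adaptive measurement scheme for non-negative arrays, and use it to settle the deterministic adaption problem for convex sets. The problem asks how much faster a linear operator can be approximated on a convex set when each linear measurement may depend on the previous ones. The largest possible gain in the rate of convergence was known to lie between $1/2$ and $3/2$. Building on the pruning step of i-SpaSP, which ranks groups of non-negative activations by their sums, we construct a problem on which $n$ adaptive measurements give error $n^{-1+o(1)}$, while every choice of $n$ non-adaptive measurements leaves error $n^{-o(1)}$. We also prove that the gain is at most $1/2$ whenever the adaptive rate exceeds $1$. The maximal gain is therefore exactly $1$. More precisely, an adaptive rate $\alpha$ and a non-adaptive rate $\beta$ occur together if and only if $0\le\beta\le\alpha\le\max\{1,\beta+\frac12\}$.

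## 1 Introduction

**Background.** A basic question in optimal recovery is whether it pays to choose measurements sequentially. For a linear operator on a convex, *symmetric* set of inputs, deterministic adaption reduces the worst-case error by a factor of at most two (Bakhvalov, 1971; Gal and Micchelli, 1980). Many natural input sets, such as probability distributions or monotone functions, are convex but not symmetric.

For these sets, Novak (1995a,b, 1996) showed that adaption can improve the rate of convergence by $1/2$, and never by more than $2$. Krieg, Novak, and Ullrich (2025) lowered the upper bound to $3/2$. To our knowledge, the maximal gain has remained undetermined within $[1/2,3/2]$.

**This Work.** We approach the problem through the pruning algorithm i-SpaSP of Wolfe and Kyrillidis (2022). They observe that ReLU activations are non-negative, so the sum of a row of the activation matrix bounds everything that the row can contribute. Their algorithm repeatedly forms an oversized set of candidate rows and retains the $s$ rows with the largest sums.

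A row sum is a single linear measurement. This pruning step can therefore be read as an adaptive measurement scheme in which one number certifies that a whole group of coordinates is negligible. We apply it to many reshapings of one array and obtain three results:

1. Deterministic adaption can improve the rate from $0$ to $1$ (Theorem 5).
2. Above adaptive rate $1$, the improvement is at most $1/2$ (Theorem 8). This converse uses convex geometry rather than pruning.
3. Apart from the trivial inequality between the two rates, there is no other restriction (Theorem 10).

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and take logarithms to base two. For an array $H$ and a set $\mathcal B$ of positions, $H(\mathcal B)$ is the sum of the entries in $\mathcal B$, and $\|H\|_1$ is the sum of all absolute entries. As in i-SpaSP, $\mu(\cdot)$ maps a matrix to its vector of row sums. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. The letter $C$ denotes constants that may change from line to line and depend at most on the exponent $\alpha$.

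**Measurement Model.** A *problem* consists of a bounded linear operator $W:X\to Y$ between real Banach spaces and a non-empty, bounded, convex set $\mathcal F\subset X$. An algorithm evaluates $n$ continuous linear functionals $\lambda_1(x),\dots,\lambda_n(x)$ and maps the values to an estimate of $Wx$ in an arbitrary way. Its error is the supremum over $x\in\mathcal F$ of the distance from the estimate to $Wx$. All algorithms are deterministic.

An *adaptive* algorithm may choose $\lambda_t$ after seeing the first $t-1$ values. A *non-adaptive* algorithm fixes all functionals in advance. The infimal errors of the two classes are $e_n^{\rm ad}\le e_n^{\rm non}$. The *rate* of a sequence $e_n$ is $\sup\{\alpha\ge0:e_n=\mathcal O(n^{-\alpha})\}$. When the rates are finite, the *gain* is the adaptive rate minus the non-adaptive rate.

We use two elementary facts.

- **(F1)** If $x,x'\in\mathcal F$ produce the same measured values, the algorithm has error at least $\frac12\|W(x-x')\|$.
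- **(F2)** For fixed functionals, returning $Wx'$ for any $x'\in\mathcal F$ consistent with the data has error at most $\sup\{\|Wv\|:v\in\mathcal F-\mathcal F,\ \lambda_1(v)=\dots=\lambda_n(v)=0\}$.

**Prefix Sums.** For integers $d,L\ge1$, our main example is
$$
\mathcal F_{d,L}=\big\{H\in\mathbb R^{[2^L]^d}:H\ge0,\ \|H\|_1\le1\big\},\qquad (W_{d,L}H)_u=H\big([u_1]\times\dots\times[u_d]\big),\tag{1}
$$
with error measured in the maximum norm over $u\in[2^L]^d$. The task is thus to recover a $d$-variate distribution function uniformly.

## 3 Related Work

**Adaption.** Novak (1996) and Krieg et al. (2025) survey the adaption problem, and Krieg and Ullrich (2026) give a broader account of optimal measurements. Novak's example with gain $1/2$ is a set of non-negative summable sequences in $\ell_\infty$, and our Lemma 9 is a weighted version of the same phenomenon. Korneichuk (1994) showed that bisection helps for monotone Hölder functions, in comparison with non-adaptive *function values*. Our lower bounds allow arbitrary linear functionals. For *randomized* algorithms, adaption helps even on symmetric sets (Heinrich, 2024; Kunsch and Wnuk, 2024).

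**Pruning and Range Counting.** The pattern of enlarging and then pruning a support in i-SpaSP comes from CoSaMP (Needell and Tropp, 2009). Both methods find candidates using a restricted isometry, which we do not need. Searching dyadic trees for heavy ranges is standard in data stream algorithms (Cormode and Muthukrishnan, 2005; Hershberger et al., 2006). Coarsening each axis by mass is also familiar from approximate range counting (see Wei and Yi, 2018). Our contribution here is to show that these operations, counted as linear measurements, attain the extreme separation.

**Widths and Convex Geometry.** Testing a triangular matrix against the Hilbert matrix goes back to Kwapień and Pełczyński (1970). Kashin, Malykhin, and Ryutin (2018) bound the approximate rank of the triangular matrix, which is essentially the case $d=1$ of Lemma 3. Matoušek, Nikolov, and Talwar (2020) use its tensor powers in discrepancy theory. Lemma 6 is an adaptive analogue of the inequality of Carl (1981). The proof of Lemma 7 borrows the halving iteration of Milman and Pisier (1987) and the convexity argument of Dadush et al. (2018).

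## 4 Methodology

Let $H$ be a non-negative array on $[2^\ell]^d$. For $0\le i\le\ell$, the dyadic intervals of level $i$ divide $[2^\ell]$ into $2^i$ equal parts. A *dyadic box of shape* $j\in\{0,\dots,\ell\}^d$ is a product of dyadic intervals of levels $j_1,\dots,j_d$. The boxes of one shape partition the grid. If $H$ is reshaped into a matrix with one row per box, the box sums form the vector $\mu(H)$.

For $j\ne0$, let $j^-$ be obtained by lowering the first non-zero entry of $j$ by one. Each box of shape $j^-$ is the union of two boxes of shape $j$. The pruning routine of SuMP is Algorithm 1, with ties broken by a fixed rule.

**Algorithm 1: Pruning by sums**

```
Parameters: s;  S(0) := {whole grid}
measure the sum of the whole grid
for each shape j ≠ 0, in increasing order of j_1 + ... + j_d:
    # Step I: Splitting
    Ω := boxes of shape j that lie inside a box of S(j⁻)
    # Step II: Summing
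    measure H(B) for every B in Ω
    # Step III: Pruning
    S(j) := the min(s, |Ω|) boxes of Ω with the largest sums
return the sets S(j) and all measured sums
```

A box of shape $j$ is *retained* if it belongs to $\mathcal S(j)$.

**Why are sums enough?** Step I proposes at most $2s$ candidates, and Step II spends one measurement on each. Step III discards a box only when $s$ disjoint boxes are at least as heavy, so a discarded box has small mass. Since the entries cannot cancel, every subset of that box also has small mass.

### 4.1 Implementation

Given $H\in\mathcal F_{d,L}$ and an accuracy $\varepsilon\in(0,1)$, SuMP sets
$$
s_1=\lceil 2d/\varepsilon\rceil,\qquad \ell=\lceil\log(6d/\varepsilon)\rceil,\qquad s_2=\lceil2(\ell+1)^d/\varepsilon\rceil .
$$

**Summing.** For each axis, sum $H$ over all other axes and run the one-dimensional Algorithm 1 on this marginal with $s=s_1$. The intervals that are measured and discarded, together with the retained singletons, partition $[2^L]$ into *cells* of known mass.

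**Merging.** On each axis, merge two neighboring cells whenever their total mass is at most $1/s_1$, until no such pair remains. At most $2^\ell$ cells survive (Appendix A.3). Let $H'$ be the array of sums of $H$ over products of cells, padded with zeros to the grid $[2^\ell]^d$. The array $H'$ is never read in full, but each of its box sums is one linear measurement of $H$.

**Pruning.** Run Algorithm 1 on $H'$ with $s=s_2$. To estimate $(W_{d,L}H)_u$, let $c_i$ count the cells of axis $i$ contained in $[u_i]$. Split $[c_1]\times\dots\times[c_d]$ into dyadic boxes according to the binary expansions of the $c_i$. Return the total mass of the retained boxes among them.

### 4.2 Measurement Complexity

Applying Algorithm 1 directly to $H$ gives a bound of order $(L+1)^{2d}/\varepsilon$ on the number of measurements. This already exceeds our non-adaptive lower bound of $(L/16)^{2d}$, so it yields no separation. Merging replaces $L$ by roughly $\log(d/\varepsilon)$ inside the $2d$-th power, at an additional cost that is only linear in $L$. This difference in the dependence on $L$ produces the separation.

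## 5 Theoretical Results

All proofs not given here appear in Appendix A. We begin with the mass that pruning can discard.

**Lemma 1.** *For a non-negative array $H$ on $[2^\ell]^d$, Algorithm 1 uses at most $2s(\ell+1)^d$ measurements. Every dyadic box $\mathcal B$ that is not retained satisfies $H(\mathcal B)\le\|H\|_1/s$.*

Applying this bound before and after merging controls the output error.

**Lemma 2.** *For problem (1) and $\varepsilon\in(0,1)$, SuMP has error at most $\varepsilon$. Its number of measurements is at most*
$$
\frac6\varepsilon\Big(d^2(L+1)+\log^{2d}(24d/\varepsilon)\Big).
$$

Without adaption, the resolution $L$ is far more expensive.

**Lemma 3.** *For problem (1), $e_n^{\rm non}\ge2^{-d-2}$ whenever $n\le(L/16)^{2d}$.*

Balancing $d$ against $L$ gives an almost linear separation at every budget.

**Theorem 4.** *For every $n\ge4$ there are $d$ and $L$ for which problem (1) satisfies*
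$$
e_n^{\rm ad}\le \frac{2^{\Delta}}n,\qquad e_n^{\rm non}\ge2^{-\Delta},\qquad \Delta=\mathcal O\big(\sqrt{\log n\,\log\log n}\big).
$$

*Proof.* Take $d=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $L=\lceil16n^{1/(2d)}\rceil$. Lemma 3 gives the lower bound. Put $Q=6(d^2(L+1)+\log^{2d}(24dn))$, so that $\log Q=\mathcal O(\sqrt{\log n\log\log n})$. If $Q<n$, Lemma 2 attains error $Q/n$ with at most $n$ measurements. Otherwise the zero output attains this error. ∎

A statement about rates requires one problem that works for all $n$. We obtain it by placing rescaled copies of (1) side by side.

**Theorem 5.** *There are a compact convex set $\mathcal F\subset\ell_1$ and an operator $W:\ell_1\to\ell_\infty$ of norm one such that, for all $n\ge4$,*
$$
e_n^{\rm ad}\le\frac{2^{\mathcal O((\log\log n)^2)}}{n},\qquad e_n^{\rm non}\ge2^{-\mathcal O((\log n)^{2/3})}.
$$

This raises the known gain from $1/2$ to $1$. One might expect reweighting to carry the same gain over to faster rates, but this is impossible. Write
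$$
u_k=\big(\log(2k)/k\big)^\alpha,\qquad k\ge1 .
$$
The first step shows that, on a convex set, $n$ exact adaptive measurements are worth only $\mathcal O(n\log n)$ bits.

**Lemma 6.** *Suppose $e_n^{\rm ad}=\mathcal O(n^{-\alpha})$ with $\alpha>0$. Then there is $A>0$ such that, for every $k\ge1$, the set $W(\mathcal F)$ is covered by $2^k$ closed balls of radius $Au_k$.*

The second step converts these coverings into a fixed set of measurements. Its constant does not depend on the dimension $N$.

**Lemma 7.** *Let $\alpha>1$, and let $\mathcal K\subset\mathbb R^N$ be compact, convex, and symmetric about the origin. Suppose that, for every $k\ge1$, $\mathcal K$ is covered by $4^k$ closed $\ell_\infty$-balls of radius $u_k$. Then for every $n\ge2$ there is a subspace $\mathcal E$ of codimension at most $2n$ with*
$$
\|y\|_\infty\le C\sqrt n\,u_n\log^3n\qquad\text{for all }y\in\mathcal K\cap\mathcal E .
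$$

Together, the two lemmas bound the gain for every problem with a fast adaptive rate.

**Theorem 8.** *If a problem satisfies $e_n^{\rm ad}=\mathcal O(n^{-\alpha})$ with $\alpha>1$, then*
$$
e_n^{\rm non}=\mathcal O\big(n^{\frac12-\alpha}\log^{\alpha+3}n\big).
$$

For deterministic algorithms, this improves the exponent $\frac32-\alpha$ of Krieg et al. (2025) by a full power of $n$. Algorithm 1 shows that the new exponent is optimal.

**Lemma 9.** *For every $\alpha>1$ there is a problem with $e_n^{\rm ad}=\mathcal O((\log n/n)^\alpha)$ and $e_n^{\rm non}=\Omega(n^{\frac12-\alpha})$.*

We can now describe all possible pairs of rates.

**Theorem 10.** *Real numbers $\alpha$ and $\beta$ are the adaptive and non-adaptive rates of some problem if and only if*
$$
0\le\beta\le\alpha\le\max\Big\{1,\ \beta+\frac12\Big\}.
$$
*In particular, the maximal gain of deterministic adaption on convex sets is $1$, and it is attained only at $(\alpha,\beta)=(1,0)$.*

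The boundary has a jump. Adaptive rate $1$ is compatible with non-adaptive rate $0$, whereas any adaptive rate above $1$ forces a non-adaptive rate above $1/2$. By Theorem 8, if either rate is infinite then so is the other.

## 6 Conclusion

Ranking groups of non-negative entries by their sums, as i-SpaSP does to prune neurons, also realizes the largest gain in rate that deterministic adaption can achieve on a convex set. That gain is $1$, and it falls to $1/2$ once the adaptive rate exceeds $1$. We have not determined the optimal subpolynomial factors in Theorems 4, 5, and 8. It would also be interesting to know how the gain depends on the number of adaptive rounds.

## A Main Proofs

### A.1 Properties of Gaussian Width and Volume

Let $g$ be a standard Gaussian vector. For a compact, convex, origin-symmetric set $\mathcal D\subset\mathbb R^m$, put $w(\mathcal D)=\mathbb E\max_{y\in\mathcal D}\langle g,y\rangle$. If $\mathcal D$ has non-empty interior, $\|\cdot\|_{\mathcal D}$ is the norm with unit ball $\mathcal D$. The proof of Lemma 7 uses four classical facts.

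**(G1) Comparison.** If $\xi,\xi'$ are centered Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then $\mathbb Ef(\xi)\le\mathbb Ef(\xi')$ for every seminorm $f$. This follows from Jensen's inequality by writing $\xi'$ as $\xi$ plus an independent centered Gaussian vector.

**(G2) The $\ell$-position** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). If $\mathcal D$ has non-empty interior, there is an invertible $T$ with $\mathbb E\|g\|_{T\mathcal D}\le1$ and $w(T\mathcal D)\le Cm\log(2m)$. By polar decomposition and rotation invariance, $T$ may be taken positive definite.

**(G3) The low $M^*$ estimate** (Pajor and Tomczak-Jaegermann, 1986). For every $n\ge1$ there is a subspace $\mathcal E$ of codimension at most $n$ such that $\|y\|_2\le Cw(\mathcal D)/\sqrt n$ on $\mathcal D\cap\mathcal E$.

**(G4) Sections and projections** (Rogers and Shephard, 1958). For every $k$-dimensional subspace $\mathcal V\subset\mathbb R^m$,
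$$
\operatorname{vol}_{m-k}(\Pi_{\mathcal V^\perp}\mathcal D)\,\operatorname{vol}_k(\mathcal D\cap\mathcal V)\le\binom mk\operatorname{vol}_m(\mathcal D).
$$

### A.2 Proof of Lemma 1

There are $(\ell+1)^d$ shapes, and each costs at most $2s$ measurements.

We prove the mass bound by induction on $j_1+\dots+j_d$. The only box of shape $0$ is retained. Let $\mathcal B$ be a box of shape $j\ne0$ that is not retained.

If $\mathcal B\in\Omega$, then $s$ disjoint boxes each have mass at least $H(\mathcal B)$, so $sH(\mathcal B)\le\|H\|_1$. If $\mathcal B\notin\Omega$, then the box $\mathcal B^-$ of shape $j^-$ containing it is not retained. Non-negativity and the induction hypothesis give $H(\mathcal B)\le H(\mathcal B^-)\le\|H\|_1/s$. ∎

### A.3 Proof of Lemma 2

**The cells.** On each axis, both halves of every retained non-singleton interval are measured. The measured intervals therefore form a binary tree whose leaves are the initial cells, and these partition the axis. By Lemma 1, each initial cell is a singleton or has marginal mass at most $1/s_1$. Merging preserves this property.

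After merging, every two neighboring cells have total mass greater than $1/s_1$. There are fewer than $s_1$ disjoint pairs of this kind. Hence the number of cells is less than $2s_1\le6d/\varepsilon\le2^\ell$, and $H'$ is well defined.

**The error.** Fix $u$. On axis $i$, at most one cell meets $[u_i]$ without being contained in it. Such a cell is not a singleton, so its marginal mass is at most $1/s_1$. Therefore
$$
0\le(W_{d,L}H)_u-H'\big([c_1]\times\dots\times[c_d]\big)\le d/s_1\le\varepsilon/2 .
$$
Each $[c_i]$ is a disjoint union of at most $\ell+1$ dyadic intervals, so the product splits into at most $(\ell+1)^d$ dyadic boxes. By Lemma 1, those that are not retained have total mass at most $(\ell+1)^d/s_2\le\varepsilon/2$.

**The cost.** We have $s_1\le3d/\varepsilon$, $s_2\le3(\ell+1)^d/\varepsilon$, and $\ell+1\le\log(24d/\varepsilon)$. By Lemma 1, the number of measurements is at most
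$$
2ds_1(L+1)+2s_2(\ell+1)^d\le\frac6\varepsilon\Big(d^2(L+1)+\log^{2d}(24d/\varepsilon)\Big).\qquad∎
$$

### A.4 Proof of Lemma 3

Write $M=2^L$, and view $W=W_{d,L}$ as an $M^d\times M^d$ matrix. Suppose that a non-adaptive algorithm with $n$ measurements has error below $2^{-d-2}$.

**A low-rank approximation.** Let $v$ lie in the common kernel of the measurements, with $\|v\|_1\le1$. Its positive and negative parts belong to $\mathcal F_{d,L}$ and produce the same data. By (F1), $\|Wv\|_\infty\le2^{-d-1}$.

By the Hahn–Banach theorem, each row of $W$ agrees on this kernel with a vector of maximum norm at most $2^{-d-1}$. The difference between the two lies in the span of the measurement vectors. Hence
$$
W=Z+E,\qquad \operatorname{rank}Z\le n,\qquad \max_{u,u'}|E_{u,u'}|\le2^{-d-1}.
$$
The entries of $Z$ are at most $5/4$ in absolute value, so $\|Z\|_F\le\frac54M^d$.

**A test matrix.** Let $\Gamma_1$ be the $M\times M$ matrix with entries $1/(i-j)$ off the diagonal and zeros on it. Hilbert's inequality states that $\|\Gamma_1\|_{\rm op}\le\pi$. Put $h=\sum_{t=2}^M1/t\ge L/2$. In the entrywise inner product,
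$$
\langle W_{1,L},\Gamma_1\rangle=\sum_{t=1}^{M}\frac{M-t}t=Mh,\qquad \|\Gamma_1\|_1=2Mh .
$$
Since $W=W_{1,L}^{\otimes d}$, the matrix $\Gamma=\Gamma_1^{\otimes d}$ satisfies $\langle W,\Gamma\rangle=(Mh)^d$, $\|\Gamma\|_1=(2Mh)^d$, and $\|\Gamma\|_{\rm op}\le\pi^d$. Consequently,
$$
\tfrac12(Mh)^d\overset{i)}{\le}\langle Z,\Gamma\rangle\overset{ii)}{\le}\sqrt n\,\|Z\|_F\|\Gamma\|_{\rm op}\le\tfrac54\sqrt n\,(M\pi)^d,
$$
where $i)$ uses $|\langle E,\Gamma\rangle|\le2^{-d-1}\|\Gamma\|_1$, and $ii)$ uses that the nuclear norm of $Z$ is at most $\sqrt n\|Z\|_F$. Thus
$$
n\ge\frac4{25}\Big(\frac L{2\pi}\Big)^{2d}\ge\frac{256}{25\pi^2}\Big(\frac L{16}\Big)^{2d}>\Big(\frac L{16}\Big)^{2d}.\qquad∎
$$

### A.5 Proof of Theorem 5

For $r\ge1$, put $a_r=2^{-r^2}$ and $L_r=16\cdot2^{r^2}$. Define
$$
\mathcal F=\prod_{r\ge1}a_r\mathcal F_{r,L_r}\subset\ell_1,\qquad W=\bigoplus_{r\ge1}W_{r,L_r}:\ell_1\to\ell_\infty .
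$$
The set $\mathcal F$ is convex. It is compact because each block is compact and $\sum_ra_r<\infty$. The entries of $W$ are zeros and ones, so $\|W\|=1$.

**Non-adaptive error.** Let $r=\lceil(\frac12\log n)^{1/3}\rceil$, so that $n\le2^{2r^3}=(L_r/16)^{2r}$. Restricting to inputs supported on block $r$ and applying Lemma 3 gives
$$
e_n^{\rm non}\ge2^{-r^2-r-2}=2^{-\mathcal O((\log n)^{2/3})}.
$$

**Adaptive error.** Let $\kappa=\log(24n)$ and $\varepsilon\in[1/n,1)$. Output zero on every block with $a_r\le\varepsilon$. Each remaining block has $r^2\le\kappa$. On such a block, rescale and run SuMP with accuracy $\varepsilon/a_r$.

Since $ra_r\le1$ and $a_r(L_r+1)\le17$, Lemma 2 bounds the cost of this block by
$$
\frac6\varepsilon\big(17\kappa+2^{-r^2}\kappa^{2r}\big)\le\frac6\varepsilon\big(17\kappa+2^{(\log\kappa)^2}\big),
$$
where we used $2r\log\kappa-r^2\le(\log\kappa)^2$. There are at most $\sqrt\kappa$ such blocks. The total cost is therefore at most $Q/\varepsilon$, where
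$$
Q=6\sqrt\kappa\,\big(17\kappa+2^{(\log\kappa)^2}\big)=2^{\mathcal O((\log\log n)^2)}.
$$
If $Q<n$, take $\varepsilon=Q/n$. Otherwise the zero output has error at most $Q/n$. ∎

### A.6 Proof of Lemma 6

**A local packing bound.** Let $n\ge1$ and $\rho>4e_n^{\rm ad}$. Suppose that $x_1,\dots,x_m\in\mathcal F$ satisfy $\rho\le\|W(x_i-x_j)\|\le4\rho$ for all $i\ne j$. We claim that
$$
m\le(16n)^n.\tag{2}
$$

Fix an adaptive algorithm with $n$ measurements and error below $\rho/4$, and put $\eta=1/(16n)$. For $t=0,\dots,n$ we construct an index set $\mathcal I_t$ with $|\mathcal I_t|\ge\eta^tm$, together with points $x_i^t\in\operatorname{conv}\{x_1,\dots,x_m\}$ for $i\in\mathcal I_t$. All these points will produce the same first $t$ functionals and values. Start with $\mathcal I_0=[m]$ and $x_i^0=x_i$.

At stage $t$, the algorithm chooses the same next functional $\lambda$ for all the points $x_i^t$. Let $x^-$ and $x^+$ minimize and maximize $\lambda$ among them. If $\lambda(x^-)=\lambda(x^+)$, keep all points unchanged. Otherwise consider, for each $i\in\mathcal I_t$, the points
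$$
(1-\eta)x_i^t+\eta z,\qquad z\in[x^-,x^+].
$$
Their $\lambda$-values fill a subinterval of $[\lambda(x^-),\lambda(x^+)]$ of relative length $\eta$. By averaging, some value belongs to at least $\eta|\mathcal I_t|$ of these subintervals. Keep the corresponding indices, and let $x_i^{t+1}$ be the point attaining that value. Convex combinations preserve the first $t$ measured values, and hence the algorithm's choices of functionals. This completes the construction.

The image under $W$ of the convex hull has diameter at most $4\rho$. Each stage therefore moves $Wx_i^t$ by at most $4\rho\eta$, and all $n$ stages move it by at most $\rho/4$. If $m>\eta^{-n}$, two indices survive. Their final points give identical data and have images at least $\rho/2$ apart. By (F1) the error is at least $\rho/4$, a contradiction. This proves (2).

**From packing to covering.** Rescale $W$ so that $\|Wx\|\le1$ on $\mathcal F$ and $e_n^{\rm ad}\le n^{-\alpha}$ for all $n\ge1$. Let $\mathcal N(\rho)$ be the least number of closed balls of radius $\rho$ that cover $W(\mathcal F)$.

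Within the part of $W(\mathcal F)$ that lies in one ball of radius $2\rho$, choose a maximal $\rho$-separated set. Balls of radius $\rho$ around its points cover that part. By (2),
$$
\mathcal N(\rho)\le(16n)^n\,\mathcal N(2\rho)\qquad\text{whenever }\rho>4n^{-\alpha}.
$$
Apply this with $\rho=2^{-j}$ and $n=\lceil2^{(j+3)/\alpha}\rceil$ for $j=1,\dots,J$. Since $\mathcal N(1)=1$, we obtain $\log\mathcal N(2^{-J})\le C_1J2^{J/\alpha}$ for a constant $C_1\ge1$ depending only on $\alpha$.

Given $k$, take the largest $J\ge0$ with $C_1J2^{J/\alpha}\le k$. Then $\mathcal N(2^{-J})\le2^k$ and $J\le\alpha\log k$. Maximality of $J$ gives $2^{-J}\le2(C_1(J+1)/k)^\alpha\le Cu_k$. ∎

### A.7 Proof of Lemma 7

We first pass to a section whose projections have small volume. We then find a Euclidean norm that dominates $\|\cdot\|_\infty$ and in which this section has small Gaussian width. The conclusion will follow from (G3).

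**Step I: A section with small projections.** Call a linear map $R:\mathbb R^N\to\mathbb R^k$ *admissible* if $\|Ry\|_2\le\sqrt k\|y\|_\infty$ for all $y$. Stacking two admissible maps gives an admissible map. Define
$$
v_0=1,\qquad v_k=\max_{R\text{ admissible}}k!\operatorname{vol}_k(R\mathcal K).
$$
The maximum exists by compactness.

The set $R\mathcal K$ is covered by $4^k$ Euclidean balls of radius $\sqrt k\,u_k$, and the Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence $v_k\le(C_0ku_k)^k$ for an absolute constant $C_0$. Set
$$
\tau=2C_0\sup_{k\ge n}ku_k\le Cnu_n,
$$
where the inequality uses $\alpha>1$. The ratio $v_k/\tau^k$ equals $1$ at $k=0$ and is below $1$ for $k\ge n$. It is therefore maximized at some $m<n$, and $v_m>0$.

Let $R_0$ attain $v_m$ and put $\mathcal K'=\mathcal K\cap\ker R_0$, with $\mathcal K'=\mathcal K$ if $m=0$. For an admissible $R$ with values in $\mathbb R^k$, consider the set $(R_0,R)\mathcal K\subset\mathbb R^{m+k}$. Its projection onto the first $m$ coordinates is $R_0\mathcal K$, and its section by $\{0\}\times\mathbb R^k$ is $\{0\}\times R\mathcal K'$. By (G4) and the choice of $m$,
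$$
v_m\cdot k!\operatorname{vol}_k(R\mathcal K')\le v_{m+k}\le\tau^kv_m .
$$
Since also $\mathcal K'\subset\mathcal K$, we get $k!\operatorname{vol}_k(R\mathcal K')\le\tau_k^k$, where $\tau_k=\min\{\tau,C_0ku_k\}$. Rescaling $R$ by $\sqrt k$ and using $k!\ge(k/3)^k$ gives
$$
\operatorname{vol}_k(R\mathcal K')^{1/k}\le3\tau_kk^{-3/2}\quad\text{whenever }\|Ry\|_2\le\|y\|_\infty\text{ for all }y.\tag{3}
$$

**Step II: A Euclidean norm for each weighting of the coordinates.** For a positive definite $N\times N$ matrix $P$, let
$$
\varphi(P)=w(P^{-1/2}\mathcal K')=\mathbb E\max_{y\in\mathcal K'}\langle\xi,y\rangle,
$$
where $\xi$ is a centered Gaussian vector with covariance $P^{-1}$. We show that there is $\gamma\le Cnu_n\log^3n$ such that every probability vector $p$ with positive entries admits a $P$ with
$$
\sum_ip_iP_{ii}\le1,\qquad\varphi(P)\le\gamma.\tag{4}
$$

Put $D=\operatorname{diag}(p)^{1/2}$ and $\mathcal D=D\mathcal K'$. Since $\|Dy\|_2\le\|y\|_\infty$, inequality (3) bounds the volume of every $k$-dimensional orthogonal projection of $\mathcal D$.

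*Claim.* Every subspace $\mathcal U$ of dimension at most $2k$ contains a subspace $\mathcal V$ of dimension at most $k$ such that
$$
w(\Pi_{\mathcal U\ominus\mathcal V}\mathcal D)\le C\tau_k\log(2k)/\sqrt k,\tag{5}
$$
where $\mathcal U\ominus\mathcal V$ is the orthogonal complement of $\mathcal V$ in $\mathcal U$.

To prove the claim, let $\mathcal D'=\Pi_{\mathcal U}\mathcal D$ and $\mathcal U'=\operatorname{span}\mathcal D'$. If $\dim\mathcal U'\le k$, take $\mathcal V=\mathcal U'$, which makes the width zero. Otherwise apply (G2) to $\mathcal D'$ within $\mathcal U'$ to obtain $T$. Let $\mathcal V$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $T$, and let $t$ be the largest of these eigenvalues. With $g$ standard Gaussian on $\mathcal U'$, (G1) gives
$$
\mathbb E\|\Pi_{\mathcal V}g\|_{\mathcal D'}=\mathbb E\|T\Pi_{\mathcal V}g\|_{T\mathcal D'}\le t\,\mathbb E\|g\|_{T\mathcal D'}\le t .
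$$
By Markov's inequality, $2t(\mathcal D'\cap\mathcal V)$ has Gaussian measure at least $1/2$ in $\mathcal V$. The Gaussian density is at most $1/2$, so this set has volume at least $1$. Since $\mathcal D'\cap\mathcal V\subset\Pi_{\mathcal V}\mathcal D$, inequality (3) yields $1/t\le6\tau_kk^{-3/2}$.

On $\mathcal U'$ we have $\Pi_{\mathcal U'\ominus\mathcal V}\preceq T^2/t^2$. By (G1) and (G2),
$$
w(\Pi_{\mathcal U\ominus\mathcal V}\mathcal D)=w(\Pi_{\mathcal U'\ominus\mathcal V}\mathcal D')\le\frac{w(T\mathcal D')}t\le Ck\log(2k)\,\tau_kk^{-3/2}.
$$
This proves (5).

Choose $J\ge1$ with $2^J\ge N$ and put $\mathcal U_J=\mathbb R^N$. For $j=J-1,\dots,0$, apply the claim to $\mathcal U_{j+1}$ with $k=2^j$, and call the resulting subspace $\mathcal U_j$. The last one has dimension at most one, so (3) gives $w(\Pi_{\mathcal U_0}\mathcal D)\le3\tau_1$.

Put $\mathcal G_0=\mathcal U_1$ and $\mathcal G_j=\mathcal U_{j+1}\ominus\mathcal U_j$ for $1\le j<J$. These subspaces decompose $\mathbb R^N$ orthogonally, and
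$$
\dim\mathcal G_j\le2^{j+1},\qquad w(\Pi_{\mathcal G_j}\mathcal D)\le C(j+1)2^{-j/2}\tau_{2^j}.
$$
Now define
$$
q_j=\frac{2^{-j-2}}{(j+1)^2},\qquad Q=\sum_jq_j\Pi_{\mathcal G_j},\qquad P=D^{-1}QD^{-1}.
$$
Then $\sum_ip_iP_{ii}=\operatorname{tr}Q\le\pi^2/12<1$. The vector $DQ^{-1/2}g$ has covariance $P^{-1}$, so
$$
\varphi(P)=w(Q^{-1/2}\mathcal D)\le\sum_jq_j^{-1/2}w(\Pi_{\mathcal G_j}\mathcal D)\le C\sum_{j=0}^\infty(j+1)^2\tau_{2^j}=:\gamma .
$$
The terms with $2^j\le n$ contribute at most $C\tau\log^3n$. Since $\alpha>1$, the other terms contribute at most
$$
C\sum_{2^j>n}(j+1)^{2+\alpha}2^{j(1-\alpha)}\le Cnu_n\log^2n .
$$
This proves (4), with $\gamma$ independent of $p$ and $N$.

**Step III: One norm for all coordinates.** We first check that $\varphi$ is convex. Any two positive definite matrices can be written as $P_1=G\Lambda_1G^\top$ and $P_2=G\Lambda_2G^\top$, with $G$ invertible and $\Lambda_1,\Lambda_2$ positive diagonal. For $\theta\in[0,1]$, let $\Lambda=\theta\Lambda_1+(1-\theta)\Lambda_2$. Convexity of $t\mapsto t^{-1/2}$ gives the entrywise inequality
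$$
\Lambda^{-1/2}\le\theta\Lambda_1^{-1/2}+(1-\theta)\Lambda_2^{-1/2}.
$$
Using (G1) with the seminorm $f(z)=\max_{y\in\mathcal K'}\langle G^{-\top}z,y\rangle$, and then the triangle inequality, we obtain
$$
\varphi(G\Lambda G^\top)=\mathbb Ef(\Lambda^{-1/2}g)\le\mathbb Ef\big(\theta\Lambda_1^{-1/2}g+(1-\theta)\Lambda_2^{-1/2}g\big)\le\theta\varphi(P_1)+(1-\theta)\varphi(P_2).
$$

It follows that $\mathcal Z=\{(P_{ii})_{i\in[N]}:P\succ0,\ \varphi(P)\le\gamma\}$ is a non-empty convex set of positive vectors. Suppose it does not meet the open convex set $\{z:\max_iz_i<3\}$. Separation then gives a probability vector $p'$ with $\langle p',z\rangle\ge3$ for all $z\in\mathcal Z$. Applying (4) to the average of $p'$ and the uniform probability vector gives $z\in\mathcal Z$ with $\langle p',z\rangle\le2$, a contradiction.

Hence there is $P\succ0$ with $\varphi(P)\le\gamma$ and $P_{ii}<3$ for all $i$. By the Cauchy–Schwarz inequality, $\|y\|_\infty\le\sqrt3\,\|P^{-1/2}y\|_2$ for every $y$. Applying (G3) to $P^{-1/2}\mathcal K'$ gives a subspace $\mathcal E'$ of codimension at most $n$ with
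$$
\|y\|_\infty\le C\gamma/\sqrt n\le C\sqrt n\,u_n\log^3n\qquad\text{for all }y\in\mathcal K'\cap\mathcal E'.
$$
The subspace $\mathcal E=\mathcal E'\cap\ker R_0$ has codimension at most $2n$ and satisfies the lemma. ∎

### A.8 Proof of Theorem 8

By Lemma 6, the symmetric convex set $\mathcal D=W(\mathcal F-\mathcal F)$ is covered by $4^k$ closed balls of radius $2Au_k$ for every $k$. In particular, it is totally bounded.

Fix $n\ge2$ and $\delta>0$. Take a finite $(\delta/2)$-net of $\mathcal D$ and a norming functional for each of its points. These functionals form a linear map $\Phi:Y\to\mathbb R^N$ with $\|\Phi y\|_\infty\le\|y\|$ on $Y$ and $\|y\|\le\|\Phi y\|_\infty+\delta$ on $\mathcal D$.

Apply Lemma 7 to the closure of $\Phi(\mathcal D)/(2A)$. The resulting subspace is the kernel of at most $2n$ functionals. Compose them with $\Phi W$ and use the results as non-adaptive measurements. By (F2),
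$$
e_{2n}^{\rm non}\le CA\sqrt n\,u_n\log^3n+\delta .
$$
The constant does not depend on $N$, so we may let $\delta\to0$. Monotonicity of $e_n^{\rm non}$ handles odd budgets. ∎

### A.9 Proof of Lemma 9

Let $W$ be the inclusion of $\ell_1$ in $\ell_\infty$, and put $a_r=2^{-r(\alpha-1)}$. Let $\mathcal F$ consist of the sequences of blocks $(H_r)_{r\ge1}$ with $H_r\in\mathbb R^{2^r}$, $H_r\ge0$, and $\|H_r\|_1\le a_r$. This set is convex and bounded.

**Adaptive error.** Fix an integer $J\ge1$ and put $\varepsilon=2^{-J\alpha}$. Read the blocks $r\le J$ in full. On each later block with $a_r>\varepsilon$, run Algorithm 1 with $d=1$, $\ell=r$, and $s=\lceil a_r/\varepsilon\rceil$, and output the entries at the retained singletons. Output zero everywhere else. By Lemma 1, the error is at most $\varepsilon$ and the cost is at most
$$
2^{J+1}+\sum_{r>J}4(r+1)a_r/\varepsilon\le CJ2^J.
$$
Hence $e_n^{\rm ad}=\mathcal O((\log n/n)^\alpha)$.

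**Non-adaptive error.** Given $n\ge1$ fixed measurements, choose $r$ with $2n\le2^r<4n$. Let $\Pi$ be the orthogonal projection of block $r$ onto the kernel of the measurements restricted to that block. Its trace is at least $2^{r-1}$, so $\Pi_{ii}\ge1/2$ for some $i$.

The $i$-th column $v$ of $\Pi$ lies in the kernel and satisfies $\|v\|_\infty\ge1/2$ and $\|v\|_1\le2^{r/2}$. The positive and negative parts of $a_r2^{-r/2}v$ therefore lie in $\mathcal F$ and give the same data. By (F1), the error is at least $\frac14a_r2^{-r/2}=\Omega(n^{1/2-\alpha})$. ∎

### A.10 Proof of Theorem 10

**Necessity.** The inequalities $0\le\beta\le\alpha$ hold by definition. If $\alpha>1$, applying Theorem 8 with every exponent in $(1,\alpha)$ gives $\beta\ge\alpha-\frac12$.

**The upper boundary.** For each $\beta\ge0$, we construct a problem with non-adaptive rate $\beta$ and adaptive rate at least $\max\{1,\beta+\frac12\}$. For $\beta=0$, use Theorem 5. For $\beta>\frac12$, use Lemma 9 with exponent $\beta+\frac12$. Its non-adaptive rate is at most $\beta$ by that lemma and at least $\beta$ by the necessity part.

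For $0<\beta\le\frac12$, we shrink the blocks of Appendix A.5. Let $b_r(n)\le1$ be the non-adaptive error of block $r$ alone, which vanishes for large $n$. Let
$$
M_r=\max_{n\ge0}\,(n+1)^\beta b_r(n),
$$
and let $n_r$ attain the maximum. Lemma 3 with $n=2^{2r^3}$ gives $M_r\ge2^{2\beta r^3-r^2-r-2}$, which is at least $2^r$ for large $r$.

Multiply block $r$ of $\mathcal F$ by $t_r=\min\{1,1/(r^2M_r)\}$. The input set only shrinks, so the adaptive rate remains at least $1$. Giving $\lfloor n/(2r^2)\rfloor$ measurements to block $r$ uses at most $n$ in total and shows that
$$
e_n^{\rm non}\le\sup_rt_rM_r(2r^2/n)^\beta\le2n^{-\beta}.
$$
Conversely, for large $r$,
$$
e_{n_r}^{\rm non}\ge t_rb_r(n_r)=r^{-2}(n_r+1)^{-\beta}.
$$
Here $r\le\log(n_r+1)$, because $(n_r+1)^\beta\ge M_r\ge2^r$. The non-adaptive rate is therefore exactly $\beta$.

**The remaining pairs.** For $\alpha\ge0$, consider the identity on $\ell_\infty$ with input set $\{x:|x_i|\le i^{-\alpha}\text{ for all }i\}$. Reading the first $n$ coordinates gives error $(n+1)^{-\alpha}$.

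No adaptive algorithm does better. The $n$ functionals it uses on the zero input annihilate some $v$ supported on $[n+1]$ with $\|v\|_\infty=(n+1)^{-\alpha}$, and (F1) applies to $\pm v$. Both rates of this problem thus equal $\alpha$.

Finally, form the product of two problems, with the maximum of the two norms. In either model, its error with $n$ measurements is at least that of each factor. Its error with $2n$ measurements is at most the larger of the factors' errors with $n$ measurements. Each rate of the product is therefore the minimum of the corresponding rates of the factors.

For $\beta\le\alpha\le\max\{1,\beta+\frac12\}$, the product of the boundary problem for $\beta$ with the problem whose rates both equal $\alpha$ has adaptive rate $\alpha$ and non-adaptive rate $\beta$. ∎
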